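\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite,algorithm,algpseudocode}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}\newtheorem{remark}{Remark}
\newcommand{\x}{\mathbf{x}}\newcommand{\z}{\mathbf{z}}
\newcommand{\uu}{\mathbf{u}}\newcommand{\vv}{\mathbf{v}}
\newcommand{\w}{\mathbf{w}}\newcommand{\m}{\mathbf{m}}
\newcommand{\e}{\mathbf{e}}\newcommand{\rr}{\mathbf{r}}
\newcommand{\G}{\mathbf{G}}\newcommand{\C}{\mathbf{C}}
\newcommand{\ga}{\bm{\gamma}}\newcommand{\tht}{\bm{\theta}}
\newcommand{\X}{\mathcal{X}}\newcommand{\K}{\mathcal{K}}
\newcommand{\E}{\mathcal{E}}\newcommand{\Q}{\mathcal{Q}}
\newcommand{\B}{\mathbb{B}}\newcommand{\OO}{\mathcal{O}}
\allowdisplaybreaks

\begin{document}

\title{Square-Root Regret in Linear Memory for\\ Dynamic Bandit Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
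\maketitle

\begin{abstract}
This paper considers online convex optimization with time-varying losses and constraints, where the learner sees one noisy evaluation per slot and has little storage. Gradient-type bandit methods store a few vectors in $\mathbb{R}^d$, but their regret over $T$ slots is of order $T^{3/4}$. Methods with regret of order $\sqrt{T}$ store at least a $d\times d$ matrix. We show that the matrix need not be stored. A new scheme, termed ReCap, keeps only short addresses of points at which the loss itself encodes a preconditioner, and reads that preconditioner back by playing those points. For any bounded convex mean loss that is fixed over time, ReCap has cumulative regret ${\rm poly}(d,\log T)\sqrt{T}$ using $\OO(d\log T)$ bits in total, and this memory is optimal up to a constant factor. When the mean losses and constraints change with total variation $\Delta$ over $S$ stationary periods, its dynamic regret and its accumulated constraint violation are at most ${\rm poly}(d,\log T)\min\{\sqrt{ST},\sqrt{T}+\Delta^{1/3}T^{2/3}\}$. This requires no knowledge of $S$ or $\Delta$, and only logarithmic factors of extra memory. In $T$, $S$ and $\Delta$, the regret matches the lower bounds for learners with unlimited memory, up to logarithms.
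\end{abstract}

\section{Introduction}
Controllers at the edge of the Internet-of-Things (IoT) tune many variables at once. They learn from measured outcomes, their environment drifts, and they run on small devices. Chen and Giannakis \cite{chen} modeled this task as bandit convex optimization (BCO) with time-varying constraints, and sought solvers that are both adaptive and light. Their saddle-point method holds one primal and one dual vector. With one evaluation per slot, however, it inherits the $T^{3/4}$ rate of the one-point gradient method \cite{fkm}. Bounds on the bias and variance of such gradient estimates cannot by themselves yield the optimal order $\sqrt{T}$ \cite{hu}.

That order is reached by ellipsoid methods \cite{agarwal}, kernel methods \cite{kernel}, and online Newton methods \cite{fokkema,bakhtiari}, the last with regret $\tilde{\OO}(d^{3/2}\sqrt{T})$. Each of them holds at least a $d\times d$ matrix, for a geometric reason. The set of nearly optimal actions can be long and thin in unknown directions. The learner has to explore along this set without leaving it, and describing its shape takes about $d^2$ numbers.

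The same divide appears in dynamic environments, where change is measured by the total variation $\Delta$ of the losses \cite{besbes}, or by the number $S$ of stationary periods. The closest results are those of Liu \emph{et al.} \cite{liu}. For general convex losses and known $S$ and $\Delta$, their gradient-type method has dynamic regret of orders $S^{1/4}T^{3/4}$ and $\Delta^{1/5}T^{4/5}$. They reach the optimal orders $\sqrt{ST}$ and $\Delta^{1/3}T^{2/3}$ with weights on an exponentially large grid.

Whether convex optimization needs quadratic memory was asked in \cite{ws}. Superlinear memory is necessary for the optimal number of gradient queries \cite{marsden,menart}. In feasibility problems whose oracle may vary between calls, linear memory cannot improve the accuracy exponent of gradient descent \cite{blanchard}. Recursive cutting planes save memory through recomputation, but need exponentially many queries at linear memory \cite{bzj}. We know of no method with subquadratic memory and regret ${\rm poly}(d)\sqrt{T}$ on general convex losses, even when the mean loss never changes.

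The present paper gives such a method, with the least possible order of memory; see Table \ref{tab}. The contributions are as follows.

\textbf{c1)} We show that a preconditioner for a convex body can be kept as a key of $\tilde{\OO}(d)$ bits, and regenerated exactly from inexact membership tests. Nesting this construction over accuracy levels gives the ReCap scheme, in which the regret spent on regeneration is a geometric series (Section III).

\textbf{c2)} We prove that ReCap has regret ${\rm poly}(d,\log T)\sqrt{T}$ for stochastic BCO with $\OO(d\log T)$ bits, and that $\Omega(d\log T)$ bits are necessary. No smoothness, strong convexity or Lipschitz constant is assumed (Section IV).

\textbf{c3)} We obtain the optimal dynamic regret in $S$ and $\Delta$ with nearly linear memory, without knowing either quantity. The same bound holds for the violation of time-varying constraints that are also observed only through noisy values (Section IV).

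Two limits should be stated at the outset. The polynomial in $d$ has a large degree, so the results concern attainable rates and do not yet give a practical solver. Also, change is measured on the mean functions as in \cite{besbes,liu}. We claim no improvement in terms of the path length of minimizers used in \cite{chen}.

\begin{table}[t]\addtolength{\tabcolsep}{-3pt}
\centering\caption{One-point BCO with general convex losses. Logarithms are omitted, as are powers of $d$ in the regret.}\label{tab}
\begin{tabular}{|c|c|c|c|}\hline
Reference & Regret & Constraints & Memory\\ \hline
\cite{fkm} & $T^{3/4}$ & Fixed & $d$\\
\cite{chen} & $T^{3/4}$ or more & Varying & $d$\\
\cite{liu} & $S^{1/4}T^{3/4}$, $\Delta^{1/5}T^{4/5}$ & Fixed & $d$\\
\cite{agarwal,kernel,fokkema,bakhtiari} & $\sqrt{T}$ (static) & Fixed & $\geq d^2$\\
\cite{liu} & $\sqrt{ST}$, $\Delta^{1/3}T^{2/3}$ & Fixed & Exponential\\ \hline
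This work & $\sqrt{ST}$, $\Delta^{1/3}T^{2/3}$ & Varying & $d$\\ \hline
\end{tabular}
\end{table}

\emph{Notation}. The Euclidean and spectral norms are written $\|\cdot\|$, the Euclidean unit ball is $\B$, and $\e_i$ is the $i$th basis vector. The length of an interval $I$ of slots is $|I|$. All constants hidden in $\OO(\cdot)$ are absolute.

\section{Bandit Online Learning with Limited Memory}

\subsection{Online learning with constraints and a bit budget}
In slot $t=1,\ldots,T$, the learner plays a point $\x_t$ of a compact convex set $\X\subset\mathbb{R}^d$. It then observes noisy values of a loss $f_t(\x_t)$ and of constraints $g_t^1(\x_t),\ldots,g_t^N(\x_t)$. Its aim is to track
\begin{equation}\label{prob}
\x_t^*\in\arg\min_{\x\in\X}f_t(\x)\quad\text{s. to}\quad g_t^n(\x)\leq0,~n=1,\ldots,N.
\end{equation}
The case $N=0$ is allowed. If moreover $f_t$ does not depend on $t$, this is stochastic BCO.

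The \emph{memory} of a learner counts every bit that it holds at any moment, including workspace. Random bits cannot be read twice unless they are stored. The set $\X$ is accessed through a membership routine. We adopt the following conditions.

\noindent\textbf{(as1)} \emph{The functions $f_t,g_t^n:\X\to[-1,1]$ are convex, continuous, and fixed before play starts.}

\noindent\textbf{(as2)} \emph{Given the past and $\x_t$, each noise term has zero mean and is $1$-sub-Gaussian.}

\noindent\textbf{(as3)} \emph{For a known $\eta\in(0,1]$ and each $t$, some $\tilde{\x}_t\in\X$ has $g_t^n(\tilde{\x}_t)\leq-\eta$ for all $n$.}

\noindent\textbf{(as4)} \emph{For a known $R$, it holds that $\B\subseteq\X\subseteq R\B$.}

Condition (as3) is Slater's condition, and (as4) is the normalized form of the corresponding condition in \cite{chen}. We take $\eta$ to be a power of two, with $\eta=1$ if $N=0$. To have a single logarithm in the bounds, we assume $T\geq\max\{8,d,N,R,1/\eta\}$.

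Let $\Delta_t$ be the largest of $\sup_\X|f_{t+1}-f_t|$ and $\sup_\X|g^n_{t+1}-g^n_t|$, $n\leq N$. Define
\[
\Delta(I):=\!\!\sum_{t:\,t,t+1\in I}\!\!\Delta_t,\qquad S:=1+|\{t<T:\Delta_t>0\}|
\]
and $\Delta:=\Delta([1,T])$.

\subsection{Motivating setup: offloading in a fog network}
In the offloading task of \cite{chen}, the vector $\x_t$ lists the workload assigned to each link and processor. The loss is the expected delay, and $g_t^n$ is the expected unserved demand at node $n$. Random traffic enters as noise, while shifts of the traffic pattern enter through $\Delta$ and $S$. The dimension grows with the number of links, so a dense matrix over pairs of links soon outgrows a small device. After centering and scaling, $\X$ is a cube and $R=\sqrt{d}$.

\section{Bandit Methods with Regenerated Preconditioners}
ReCap stands for \emph{regenerated charts of caps}. It minimizes the penalized loss
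\begin{equation}\label{pen}
h_t:=\max_{0\leq n\leq N}h_t^n,\qquad h_t^n:=\tfrac18\left(\eta f_t+3g_t^n+4\right)
\end{equation}
where $g_t^0:=0$. This function is convex with values in $[0,1]$, and its minimum is denoted by $h_t^*$.

Put $D:=d+1$. The scheme has one main parameter $\Lambda=(2dR)^{\OO(1)}$, fixed in \eqref{Lam} below, from which we derive
\begin{equation}\label{par}
L:=\Lambda^{1/4},\qquad\epsilon_j:=L^{-j},\qquad\tau_j:=\Lambda^{-30}\epsilon_j.
\end{equation}

\subsection{Threshold tests with one-point feedback}
Every play belongs to a \emph{test}, which asks whether $h_t(\x)\leq y$ for given $\x\in\X$ and $y\geq0$. Let $\beta:=1+\lceil2\sqrt{\ln T}\rceil$, and let $k_j$ be the least power of two that is at least $4\beta^2/\tau_j^2$.

A test of \emph{level} $j$ plays $\x$ repeatedly, and numbers these plays $1,2,\ldots$. It forms an observation of each $h_t^n(\x)$ via \eqref{pen}, clips it to $[-\beta,\beta]$, and rounds it with error at most $1/T$. Its \emph{windows} are the sets of plays $\{1,\ldots,2^i\}$. The test answers ``no'' as soon as it completes a window, of length $k$ say, on which the average observation of some $h_t^n$ exceeds $y+\beta/\sqrt{k}$. If this does not happen within $k_j$ plays, it answers ``yes.'' Poor actions are thus dropped quickly.

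\subsection{Keeping a preconditioner in the loss function}
Suppose for now that $h_t=h$ is fixed, with minimum $h^*$. For a number $c>h^*$, called a \emph{cap}, consider the convex body
\begin{equation}\label{cap}
\E(c):=\{(\x,y):\x\in\X,~h(\x)\leq y\leq c\}\subset\mathbb{R}^D.
\end{equation}
Call a compact convex set $\K$ a \emph{$\lambda$-body} if $\B\subseteq\K\subseteq\lambda\B$. Stage $j$ of ReCap has a cap $c_j$ and an affine \emph{chart} $\Phi_j$ such that
\begin{equation}\label{inv}
\begin{split}
&\epsilon_j\leq c_j-h^*\leq2\epsilon_j,\quad\text{and}\\
&\K_j:=\Phi_j^{-1}(\E(c_j))\text{ is a $\Lambda^{2/3}$-body}.
\end{split}
\end{equation}
Membership of $\z$ in $\Phi^{-1}(\E(c))$ is decided by the routine ${\rm Oracle}(\Phi,c,j)$. It computes $(\x,y)=\Phi(\z)$, and answers ``no'' without playing if $\x\notin\X$ or $y\notin[0,c]$. Otherwise it runs a test of level $j$ on $(\x,y)$.

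Lowering the cap to the next level leaves a $\Lambda$-body. The main tool, Lemma \ref{l:key}, finds an affine map that turns any $\Lambda$-body back into a $\Lambda^{2/3}$-body. Its matrix is essentially the inverse of a matrix whose rows are $D$ gradients of a norm defined by the body. Storing $D$ arbitrary points at which to take gradients would be as costly as storing the matrix. The lemma shows that all the points can be taken from one pseudorandom list, placed at a location found by a random walk. Each point then costs only an index. The resulting \emph{key} has $\OO(D\log\Lambda)$ bits, and the matrix is regenerated from it with fewer than $W=(D\log\Lambda)^{\OO(1)}$ membership queries, where $W\geq2$.

Each such query needs the previous chart, which is regenerated in turn. A query of level $j$ therefore triggers up to $W^{j-i}$ tests of level $i<j$. A test of level $i$ costs regret proportional to $k_i\epsilon_i=k_0L^i$. Since $W$ depends on $\Lambda$ only through its logarithm, $L$ can be made much larger than $W$, and the total is then dominated by the top level. Accordingly, $\Lambda$ is the least power of $2^{300}$ with
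\begin{equation}\label{Lam}
\Lambda^{1/50}\geq100D\log_2\Lambda,\quad\Lambda^{2/3}\geq2R+3,\quad L\geq W^2.
\end{equation}

\begin{algorithm}[t]
\caption{One run of ReCap}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Initialize:} $\Phi_0(\z):=(\mathbf{0},3/2)+\z/2$. Announce $c_0:=2$.
\For{stage $j=0,1,\ldots$}
\State Query ${\rm Oracle}(\Phi_j,c_j,j)$ at $\mathbf{0}$. Raise an alarm on ``no.''
\State Let $Y_j$ be the last coordinate of $\Phi_j$. Apply Lemma \ref{l:opt} to this oracle and $\tht=-\nabla Y_j/\epsilon_j$, to get $\z_j$.
\State Round $Y_j(\z_j)+\epsilon_{j+1}$ up to a multiple of $\epsilon_{j+1}/2$, and clip it to $[c_j-2\epsilon_j,c_j]$, to get $c_{j+1}$.
\State Let $Z_j(\z):=(1-\frac1{2L})\z_j+\frac1{2L}\z$. Apply Lemma \ref{l:key} to ${\rm Oracle}(\Phi_j\circ Z_j,c_{j+1},j)$, to get the key of a map $\Psi_j$.
\State Store $\z_j$, the key, and $2(c_j-c_{j+1})/\epsilon_{j+1}$. These define $\Phi_{j+1}:=\Phi_j\circ Z_j\circ\Psi_j$. Announce $c_{j+1}$.
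\EndFor
\end{algorithmic}
\end{algorithm}

Algorithm \ref{alg} lists one \emph{run}. Drift of the losses can corrupt what is read back. Hence every routine operates under hard limits on its queries, steps and bits, equal to the bounds proved in the Appendix for valid answers. A routine that fails or exceeds a limit raises an \emph{alarm}, which ends the run.

\subsection{ReCap with known variation}\label{s:known}
Given a bound $\bar\Delta\in[\Delta,2T]$, the horizon is cut into blocks of length $\min\{T,\lceil(T/\bar\Delta)^{2/3}\rceil\}$, which is $T$ if $\bar\Delta=0$. A new run starts at the beginning of each block, and after each alarm.

\subsection{ReCap with unknown variation}\label{s:unknown}
Here we use randomly scheduled short runs, an idea from \cite{auer,wei}. Tests now monitor all aligned windows $\{q2^i+1,\ldots,(q+1)2^i\}$, $q,i\geq0$. Let $H:=\lceil\log_2T\rceil+1$, and assign slot $t$ to \emph{lane} $t\bmod H$. For lane $i$, cut the horizon into \emph{frames} of $H2^i$ consecutive slots.

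Play proceeds in \emph{epochs}. An epoch that begins in slot $s$ starts a main run. Whenever a frame of lane $i$ begins in a slot $t$ of the epoch, a coin is tossed. Its success probability is the least power of two that is at least
\[
\min\Big\{1,\sqrt{2^i/(t-s+1)}\Big\}.
\]
On success, a new run called a \emph{probe} receives the $2^i$ slots of lane $i$ in that frame, and is then discarded. All other slots go to the main run.

The learner maintains the intersection of the intervals $[c_j-3\epsilon_j,c_j]$ over all caps announced in the epoch. If this becomes empty, or any run raises an alarm, all runs are discarded and a new epoch begins in the next slot.

\section{Performance Analysis}

\subsection{Regret and violation metrics}
With $\x_t^*$ as in \eqref{prob}, dynamic regret and fit are
\begin{align*}
{\rm Reg}_T^{\rm d}&:=\sum_{t=1}^T\big(f_t(\x_t)-f_t(\x_t^*)\big)\\
{\rm Fit}_T^{+}&:=\sum_{t=1}^T\max_{0\leq n\leq N}g_t^n(\x_t).
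\end{align*}
Since $g_t^0=0$, this fit permits no cancellation between slots. The fit of \cite{chen}, evaluated on the functions $g_t^n$, is at most $\sqrt{N}\,{\rm Fit}_T^+$. Both metrics charge every play, which is more demanding than asking for a good final point. Reaching accuracy $\epsilon$ with $\epsilon^{-2}$ unrestricted plays and then committing gives only regret $T^{2/3}$.

\subsection{Main results}
Let $\Pi:=(2dR\log T)^{C_0}$, where $C_0$ is a sufficiently large absolute constant.

\begin{theorem}[known variation]\label{t1}
Under (as1)--(as4), the scheme of Section \ref{s:known} uses $\OO((d+N)\log T)$ bits. With probability at least $1-1/T$,
\begin{equation}
\boxed{\max\{\eta\,{\rm Reg}_T^{\rm d},{\rm Fit}_T^+\}\leq\Pi\big(\sqrt{T}+\bar\Delta^{1/3}T^{2/3}\big).}
\end{equation}
In particular, stochastic BCO admits regret $\Pi\sqrt{T}$ with $\OO(d\log T)$ bits.
\end{theorem}
\begin{IEEEproof}See Appendix \ref{a:t1}.\end{IEEEproof}

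The whole state thus fits in a constant number of vectors written to precision $1/T$. Prior knowledge of the dynamics can be traded for logarithmic factors of memory.

\begin{theorem}[unknown variation]\label{t2}
Under (as1)--(as4), the scheme of Section \ref{s:unknown} uses $\OO(d\log^2T+(N+1)\log^3T)$ bits. With probability at least $1-1/T$, both $\eta\,{\rm Reg}_T^{\rm d}$ and ${\rm Fit}_T^+$ are at most
\begin{equation}
\boxed{\Pi\min\big\{\sqrt{ST},~\sqrt{T}+\Delta^{1/3}T^{2/3}\big\}.}
\end{equation}
\end{theorem}
\begin{IEEEproof}See Appendix \ref{a:t2}.\end{IEEEproof}

A standard counting argument (cf. \cite{ws}) shows that the memory for stochastic BCO cannot be reduced.

\begin{proposition}\label{p1}
Let $\X=\B$ and $N=0$. Suppose that $\x_t$ is a function of $t$, of $M$ stored bits, and of fresh randomness. Then the expected regret is at least $\frac{T}{4}2^{-(M+1)/d}$ for some fixed noiseless loss. Hence even regret $T^{3/4}$ requires $M\geq\frac d4\log_2T-2d-1$.
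\end{proposition}
\begin{IEEEproof}
Take $f(\x)=\|\x-\tht\|/2$ with $\tht$ uniform on $\B$, and let $\rho:=2^{-(M+1)/d}$. The action generated from any fixed state is independent of $\tht$, so it lies within $\rho$ of $\tht$ with probability at most $\rho^d$. A union bound over the states gives $\Pr(\|\x_t-\tht\|\leq\rho)\leq1/2$. Each slot therefore costs at least $\rho/4$ in expectation.
\end{IEEEproof}

\begin{remark}[Optimal rates]
With unlimited memory and no constraints, regret of order $\sqrt{T}$ is unavoidable for a fixed loss \cite{shamir}. So are the orders $\sqrt{ST}$ and $\Delta^{1/3}T^{2/3}$ for changing losses \cite{besbes,liu}. Up to the factor $\Pi$, restricting the learner to nearly linear memory therefore costs nothing.
\end{remark}

\begin{remark}[Computation]
If $\bar\Delta=0$, the count in Lemma \ref{l:run} and $W\leq\sqrt{L}$ show that there are at most $\Pi T^{1/4}$ oracle queries, with high probability. The action changes at most that often. Within a test, the learner only updates and checks $N+1$ running sums.
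\end{remark}

\section{Conclusions and Open Directions}
The second-order information behind $\sqrt{T}$ regret need not reside in the learner. While the mean loss is stable, it can be read back from the environment at a cost that preserves the rate. When the mean loss moves, random probes and restarts give the optimal dynamic regret. The main open problem is to lower the degree of $\Pi$, which we have not tried to optimize. It also remains to remove (as3), and to prove Theorem \ref{t2} with the memory of Theorem \ref{t1}.

\appendix
The proofs use several known devices: gauge reformulations \cite{renegar}, finite differences at random points \cite{lsv}, barycentric spanners \cite{ak}, pairwise independent sampling \cite{cg}, shifted rounding for repeatable answers \cite{sz}, and modular arithmetic for linear algebra in small space \cite{lny}. The central steps are Lemmas \ref{l:key} and \ref{l:run}.

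\subsection{Supporting lemmas}

\begin{lemma}\label{l:pen}
Both $\eta\,{\rm Reg}_T^{\rm d}$ and ${\rm Fit}_T^+$ are at most $8\sum_t(h_t(\x_t)-h_t^*)$.
\end{lemma}
\begin{IEEEproof}
Fix $t$ and $\x$, and let $v:=\max_{0\leq n\leq N}g_t^n(\x)\geq0$. The point $(\eta\x+v\tilde{\x}_t)/(\eta+v)$ is feasible, so convexity gives $f_t(\x_t^*)\leq f_t(\x)+2v/\eta$. Hence
\[
8\big(h_t(\x)-h_t(\x_t^*)\big)=\eta\big(f_t(\x)-f_t(\x_t^*)\big)+3v\geq v.
\]
Thus $\x_t^*$ minimizes $h_t$, and both claims follow.
\end{IEEEproof}

By \eqref{pen}, each of $h_t^n(\x)$, $h_t(\x)$ and $h_t^*$ varies by at most $\Delta(I)/2$ as $t$ ranges over an interval $I$.

\begin{lemma}\label{l:test}
With probability at least $1-1/(4T)$, the following hold for every test on a pair $(\x,y)$ and every interval $I$.

(a) If a completed test of level $j$ lies in $I$, with $\Delta(I)\leq\tau_j$ and $s\in I$, then it decides $h_s(\x)\leq y$ correctly whenever $|h_s(\x)-y|>2\tau_j$.

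(b) If its first $\ell$ plays lie in $I$, the sum of $h_t(\x)-y$ over them is at most $3\beta\sqrt{\ell}+\ell\Delta(I)$.

(c) If all aligned windows are monitored, the same sum over any $\ell$ consecutive plays lying in $I$ is at most $15\beta\sqrt{\ell}+\ell\Delta(I)$.
\end{lemma}
\begin{IEEEproof}
The noise in an observation of $h_t^n$ is $\frac12$-sub-Gaussian. Fix $n$, a slot $s$ and $k\leq T$. Consider the first $k$ plays, or fewer if it stops, made from slot $s$ onward by the test that plays in slot $s$. Whether a slot is among them is known before its noise is drawn. By Azuma's inequality, their total noise exceeds $(\beta-1)\sqrt{k}$ in absolute value with probability at most $2T^{-8}$. Take a union bound over the at most $2T^3$ triples $(n,s,k)$. Outside this event nothing is clipped, and each window average is within $\beta/\sqrt{k}$ of the average of the true values, rounding included.

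A rejected window then has a true average above $y$ for some $n$. An accepted window has all true averages at most $y+2\beta/\sqrt{k}$. As $2\beta/\sqrt{k_j}\leq\tau_j$, this proves (a).

Claim (b) is trivial for $\ell=1$. For $\ell\geq2$, a window of length at least $\ell/2$ was accepted before the last play, and (b) follows.

For (c), remove the last play and split the rest into accepted aligned windows, at most two of each length. For each $n$, the sum of $h_t^n(\x)-y$ is at most $1+4\beta\sqrt{\ell}/(1-2^{-1/2})\leq15\beta\sqrt{\ell}$. If $n$ attains the maximum in \eqref{pen} at the first of these plays, then $h_t(\x)\leq h_t^n(\x)+\Delta(I)$ on $I$.
\end{IEEEproof}

The next four lemmas are geometric, and use only the first inequality in \eqref{Lam}. Set
\[
\zeta:=\Lambda^{-28},\qquad\sigma:=\Lambda^{-12}
\]
and let $p$ be the least prime in $[\Lambda^{12},2\Lambda^{12}]$. A number is \emph{short} if it is a dyadic rational with $\OO(\log\Lambda)$ bits, and a vector is short if its entries are. A \emph{weak oracle} for $\K$ answers membership queries, and may err only at points within distance $\zeta$ of the boundary. Its errors may depend on the past, and may differ between repetitions of a query.

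For a function $F$ and $\delta>0$, define
\begin{align*}
[\nabla_\delta F(\uu)]_i&:=\big(F(\uu+\delta\e_i)-F(\uu)\big)/\delta\\
\chi_\delta F(\uu)&:=\textstyle\sum_i\big(F(\uu+\delta\e_i)+F(\uu-\delta\e_i)-2F(\uu)\big)/\delta.
\end{align*}

\begin{lemma}\label{l:gauge}
(a) Let $\K$ be a $\Lambda$-body, and let $\m$ be short with $\m+\frac12\B\subseteq\K$. For $\|\z\|\leq\Lambda^2$, the gauge $\varphi(\z):=\inf\{s>0:\m+\z/s\in\K\}$ can be computed within $\Lambda^{-24}$ by $\OO(\log\Lambda)$ weak queries at short points.

(b) Let $F$ be convex and $2$-Lipschitz. Every subgradient $\ga$ at $\uu$ satisfies $\|\nabla_\delta F(\uu)-\ga\|\leq\chi_\delta F(\uu)$. If $\uu$ is uniform on a translate of $\delta\{0,\ldots,p-1\}^D$, then $\mathbb{E}[\chi_\delta F(\uu)]\leq4D/p$.
\end{lemma}
\begin{IEEEproof}
(a) Bisect over $s\in[0,2\Lambda^2]$, querying a short point within $\zeta$ of $\m+\z/s$. The gauge is $2$-Lipschitz. So an answer that misjudges whether $\varphi(\z)\leq s$ implies $|\varphi(\z)-s|\leq4\zeta s\leq\Lambda^{-24}/2$.

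(b) Each $\gamma_i$ lies between the backward and forward difference quotients. Along a grid line in direction $\e_i$, the $i$th summands of $\chi_\delta F$ telescope to a difference of two quotients, which is at most $4$.
\end{IEEEproof}

\begin{lemma}\label{l:opt}
Given a weak oracle for a $\Lambda$-body $\K$ and $\|\tht\|\leq3$, one can find a short $\z\in\K$ such that, with probability at least $1-T^{-4}/\Lambda$,
\[
\tht^\top\z\geq\textstyle\max_{\z'\in\K}\tht^\top\z'-1/\Lambda.
\]
This takes $\Lambda^{\OO(1)}\log T$ queries and $\OO(D\log(\Lambda T))$ bits.
\end{lemma}
\begin{IEEEproof}
Round $\tht$ to $\sigma\mathbb{Z}^D$, and return $\mathbf{0}$ if it vanishes. Otherwise scale it by a power of two so that $1\leq\|\tht\|\leq2$. Then $M:=\max_\K\tht^\top\z$ lies in $[1,2\Lambda]$. Let $\pi$ be the orthogonal projection onto $\{\tht^\top\z=1\}$, and let $F:=\varphi\circ\pi$, with $\varphi$ the gauge of $\K$. This function is convex and $1$-Lipschitz. It attains its minimum $1/M$ at some $\z^*\in\Lambda\B$.

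Run $\Lambda^{12}$ steps of projected gradient descent on $[-\Lambda,\Lambda]^D$, from $\mathbf{0}$ and with stepsize $\Lambda^{-5}$. At the iterate $\z_k$, draw $\uu_k$ uniformly from $\z_k+\delta\{0,\ldots,p-1\}^D$, where $\delta:=\Lambda^{-17}$. Use as gradient the short estimate $\hat{\ga}_k$ of $\nabla_\delta F(\uu_k)$ given by Lemma \ref{l:gauge}(a).

Since $\|\hat{\ga}_k\|\leq2\sqrt{D}$, telescoping $\|\z_k-\z^*\|^2$ bounds the average of $\hat{\ga}_k^\top(\z_k-\z^*)$ by $4D\Lambda^{-5}$. For a subgradient $\ga_k$ at $\uu_k$, Lemma \ref{l:gauge} gives $\mathbb{E}\|\hat{\ga}_k-\ga_k\|\leq3\sqrt{D}\Lambda^{-7}$. Also $\|\uu_k-\z_k\|\leq2\sqrt{D}\Lambda^{-5}$. Since $F(\uu_k)-1/M\leq\ga_k^\top(\uu_k-\z^*)$, the expected average of the left side is at most $7D\Lambda^{-5}\leq\Lambda^{-4}/2$. So some $\uu_k$ has $F(\uu_k)\leq1/M+\Lambda^{-4}$ with probability at least $1/2$.

Repeat this $\OO(\log(\Lambda T))$ times, keeping the point $\uu$ with the least estimated value $\hat F$. The point $\pi(\uu)/(\hat F+\Lambda^{-4})$ has gauge at most $1-\Lambda^{-7}$, so its rounding $\z$ to $\sigma\mathbb{Z}^D$ lies in $\K$. On success, $\tht^\top\z\geq M-13\Lambda^{-2}$. Undoing the scaling and rounding of $\tht$ leaves an error below $1/\Lambda$.
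\end{IEEEproof}

\begin{lemma}\label{l:det}
Consider a $D\times D$ integer matrix $\mathbf{A}$ with short entries, whose rows are supplied on request. Its determinant, and any entry of its inverse, can be computed exactly with $\OO(D\log\Lambda)$ bits and $(D\log\Lambda)^{\OO(1)}$ requests.
\end{lemma}
\begin{IEEEproof}
Work modulo a prime $q>D$. Form $\mathbf{A}\e_i,\ldots,\mathbf{A}^D\e_i$ successively for each $i$, holding two vectors at a time. This gives ${\rm tr}(\mathbf{A}^k)$ for $k\leq D$, and Newton's identities give $\det\mathbf{A}$ modulo $q$.

The determinant has $\OO(D\log\Lambda)$ bits. By Chebyshev's estimates, the primes between $D$ and a suitable $\OO(D\log\Lambda)$ have product above twice the corresponding bound on $|\det\mathbf{A}|$. Combine the residues one at a time by the Chinese remainder theorem. An entry of the inverse is a ratio of two determinants.
\end{IEEEproof}

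\begin{lemma}[short keys]\label{l:key}
Suppose a weak oracle for a $\Lambda$-body $\K$ is given. With $\Lambda^{\OO(1)}\log T$ queries and $\OO(D\log(\Lambda T))$ bits, one can find with probability at least $1-T^{-4}$ a key of $\OO(D\log\Lambda)$ bits with the following properties.

(a) The key and $\K$ determine an invertible map $\Psi(\z)=\m+\C\z$ with short entries, such that $\Psi^{-1}(\K)$ is a $\Lambda^{2/3}$-body.

(b) The key contains $\m$. From the key and any weak oracle for $\K$, the entries of $\C$ can be produced exactly, one after another. This takes $\OO(D\log\Lambda)$ bits and fewer than $W=(D\log\Lambda)^{\OO(1)}$ queries, all at short points.
\end{lemma}
\begin{IEEEproof}
In Steps 1--3, fix a short center $\m$ with $\m+\frac12\B\subseteq\K$. Let $\psi(\z):=\max\{\varphi(\z),\varphi(-\z)\}$ be the norm whose unit ball is $\K_\m:=(\K-\m)\cap(\m-\K)$. It is evaluated by Lemma \ref{l:gauge}(a). Fix a subgradient $\ga(\uu)$ of $\psi$ at each $\uu$. Since $\frac12\B\subseteq\K_\m\subseteq\Lambda\B$,
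\begin{equation}\label{norm}
\|\z\|/\Lambda\leq\psi(\z)\leq2\|\z\|,\qquad|\ga(\uu)^\top\z|\leq\psi(\z).
\end{equation}

\emph{Step 1: Rows with short addresses.}
Let $\Q:=\sigma\{0,\ldots,p-1\}^D$. Given a location $\mathbf{o}\in\sigma\mathbb{Z}^D$, draw $\mathbf{a},\mathbf{b}$ uniformly from $\mathbb{Z}_p^D$, and set
\[
\uu_k:=\mathbf{o}+\sigma\big((\mathbf{a}+k\mathbf{b})\bmod p\big),\qquad k=1,\ldots,\Lambda^8.
\]
These points are pairwise independent and uniform on $\mathbf{o}+\Q$.

To \emph{examine} $k$, estimate $\chi_\sigma\psi(\uu_k)$ within $\Lambda^{-2}$, and skip $k$ if the estimate exceeds $2\Lambda^{-2}$. Otherwise estimate each entry of $\nabla_\sigma\psi(\uu_k)$ within $\Lambda^{-3}$. The $D+1$ grids $8l\Lambda^{-3}+\Lambda^{-2}\mathbb{Z}$, $l=0,\ldots,D$, are at distance at least $8\Lambda^{-3}$ from each other. So for some $l$, all $D$ estimates are farther than $3\Lambda^{-3}$ from grid $l$. Replace each estimate $s$ by
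\[
\Lambda^{-2}\big\lfloor\Lambda^2(s-8l\Lambda^{-3})\big\rfloor
\]
to obtain a row $\rr$ with \emph{address} $(k,l)$.

Any later estimate differs from $s$ by at most $2\Lambda^{-3}$, and is rounded to the same value. Hence $\rr$ can be reread exactly from $(\m,\mathbf{o},\mathbf{a},\mathbf{b})$ and its address, with $\OO(D\log\Lambda)$ queries to any weak oracle. By Lemma \ref{l:gauge}(b) and \eqref{norm},
\begin{equation}\label{row}
\|\rr-\ga(\uu_k)\|\leq5\sqrt{D}\Lambda^{-2},\qquad|\rr^\top\z|\leq2\psi(\z)~~\forall\z.
\end{equation}
We also admit the default rows $\e_i/\Lambda$, which obey the second bound. All rows have norm at most $3$.

\emph{Step 2: Selecting $D$ rows.}
Start from $\G=\mathbf{I}/\Lambda$, represented by the addresses of its rows. Scan the default rows and examine every $k$. If replacing a row of $\G$ by the scanned row more than doubles $|\det\G|$, do so and restart the scan. Determinants are found by applying Lemma \ref{l:det} to $\Lambda^2\G$. As $|\det\G|\leq3^D$, there are at most $D\log_2(3\Lambda)$ replacements.

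Let $\vv_1,\ldots,\vv_D$ be the columns of the final $\G^{-1}$. Replacing row $i$ by $\rr$ multiplies the determinant by $\rr^\top\vv_i$. So $|\rr^\top\vv_i|\leq2$ for every row of the last scan. The default rows and \eqref{row} then give
\begin{equation}\label{span}
\|\vv_i\|_\infty\leq2\Lambda,\qquad|\ga(\uu_k)^\top\vv_i|\leq3
\end{equation}
for each $k$ not skipped in that scan.

Estimate each $\psi(\vv_i)$ within $1$, by evaluating $\psi$ at a rounding of $\vv_i$. Declare \emph{success} if all estimates are at most $\Lambda^{3/5}$. In that case, \eqref{row} and $\z=\sum_i[\G\z]_i\vv_i$ yield
\begin{equation}\label{sand}
\tfrac12\|\G\z\|_\infty\leq\psi(\z)\leq2D\Lambda^{3/5}\|\G\z\|_\infty\quad\forall\z.
\end{equation}

\emph{Step 3: Finding a successful location.}
Let $\alpha:=1/(32D\Lambda)$, and start from $\mathbf{o}=\mathbf{0}$. Perform Steps 1--2 with fresh $\mathbf{a},\mathbf{b}$. If there is no success, some column $\vv$ has $\psi(\vv)\geq\Lambda^{3/5}/2$. Round $\alpha\vv$ to $\w\in\sigma\mathbb{Z}^D$, so that
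\begin{equation}\label{step}
\|\w\|_\infty\leq\frac1{8D},\qquad\psi(\w)\geq\frac{\alpha\Lambda^{3/5}}4.
\end{equation}
Move to $\mathbf{o}\pm\w$ with a fair random sign and try again, for at most $1/\alpha$ moves. Throughout, $\|\mathbf{o}\|_\infty\leq4\Lambda$, so Lemma \ref{l:gauge} applies. We claim that this walk succeeds with probability at least $1/2$. The reason is that each move barely raises a local average of $\psi$, while many random moves of this size would make $\psi$ large.

Let $\bm{\Gamma}$ be the mean of $\ga(\uu)\ga(\uu)^\top$ over $\mathbf{o}+\Q$. Call the draw $(\mathbf{a},\mathbf{b})$ \emph{typical} if two conditions hold: $\chi_\sigma\psi(\uu_k)\leq\Lambda^{-2}$ for all $k$; and the average of $\ga(\uu_k)\ga(\uu_k)^\top$ is entrywise within $\Lambda^{-3}$ of $\bm{\Gamma}$. By Lemma \ref{l:gauge}(b) and the inequalities of Markov and Chebyshev, a draw is atypical with probability at most $(4D+16D^2)\Lambda^{-2}$. So the walk meets an atypical draw with probability at most $1/4$.

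For a typical draw no $k$ is skipped, and \eqref{span} gives $\vv^\top\bm{\Gamma}\vv\leq9+\Lambda^{-3}\|\vv\|_1^2\leq10$. Hence $(\w^\top\bm{\Gamma}\w)^{1/2}\leq4\alpha$.

Obtain $\Q'$ from $\Q$ by deleting the first and last $\lceil p/(8D)\rceil$ values of each coordinate. Then $|\Q'|\geq|\Q|/2$, and $\pm\w+\Q'\subseteq\Q$ by \eqref{step}. Let $\bar\psi(\mathbf{o})$ be the mean of $\psi$ over $\mathbf{o}+\Q'$. Convexity and the Cauchy--Schwarz inequality give
\begin{align*}
\bar\psi(\mathbf{o}\pm\w)-\bar\psi(\mathbf{o})&\leq\frac1{|\Q'|}\sum_{\uu\in\mathbf{o}\pm\w+\Q'}|\ga(\uu)^\top\w|\\
&\leq(2\w^\top\bm{\Gamma}\w)^{1/2}\leq6\alpha.
\end{align*}
Let $\nu\leq1/\alpha$ be the number of moves made before the first success or atypical draw, and let $\mathbf{o}_\nu$ be the location reached. Since $|\bar\psi-\psi|\leq4\sqrt{D}$, we always have
\[
\psi(\mathbf{o}_\nu)\leq8\sqrt{D}+6\leq14\sqrt{D}.
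\]

By John's theorem \cite{john}, some inner-product norm satisfies $\|\z\|_*\leq\psi(\z)\leq\sqrt{D}\|\z\|_*$ for all $\z$. The stopped walk is a martingale, so its increments are orthogonal in this inner product. With \eqref{step},
\[
196D\geq\mathbb{E}\|\mathbf{o}_\nu\|_*^2\geq\mathbb{E}[\nu]\,\frac{\alpha^2\Lambda^{6/5}}{16D}.
\]
Thus $\Pr(\nu=1/\alpha)\leq2^{17}D^3\Lambda^{-1/5}\leq1/4$, which proves the claim. Repeating the walk $\OO(\log(\Lambda T))$ times gives \eqref{sand}, except with probability $T^{-4}/\Lambda$.

\emph{Step 4: Choosing the center.}
Let $\mu:=\Lambda^{-1/50}$, and start from $\m=\mathbf{0}$. Obtain $\G$ satisfying \eqref{sand}. Apply Lemma \ref{l:opt} with $\tht=\pm\rr$ for each row $\rr$ of $\G$. If every returned point has $\tht^\top(\z-\m)\leq16/\mu$, stop. In this case
\begin{equation}\label{outer}
\|\G(\z-\m)\|_\infty\leq17/\mu\qquad\forall\z\in\K.
\end{equation}
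Otherwise \eqref{sand} provides $\z\in\K$ with $\psi(\z-\m)>8/\mu$. Put $\mathbf{d}:=\mu(\z-\m)$ and $\m':=\m+\mathbf{d}$. Round $\m'$ to $\m''\in\sigma\mathbb{Z}^D$, and start again with center $\m''$.

For $\uu\in\K_\m$ and $|s|\leq1$, the point $\m'+(1-2\mu)\uu+s\mathbf{d}$ equals
\[
(1-2\mu)(\m+\uu)+(1+s)\mu\z+(1-s)\mu\m\in\K.
\]
Hence $\K_{\m'}\supseteq(1-2\mu)\K_\m+[-\mathbf{d},\mathbf{d}]$. As $\psi(\mathbf{d})>8$, the chords of $\K_\m$ parallel to $\mathbf{d}$ are shorter than $\|\mathbf{d}\|/4$. Adding the segment lengthens each chord by $2\|\mathbf{d}\|$, and so multiplies the volume by at least $9$. If $\K_{\m'}\supseteq\frac12\B$, then $\m''-\m'\in\mu\K_{\m'}$, so that $\K_{\m''}\supseteq(1-\mu)\K_{\m'}$.

A change of center therefore multiplies the volume of $\K_\m$ by at least $9(1-3\mu)^D\geq4$, and its inradius by at least $1-3\mu$. Initially $\K_\m\supseteq\B$. By \eqref{Lam}, the inradius stays above $0.9$ during the first $D\log_2\Lambda$ changes, which justifies the hypotheses used. Since $\K_\m\subseteq\Lambda\B$, the loop stops before that many changes. There are fewer than $\Lambda$ calls to Step 3 and Lemma \ref{l:opt}, so all succeed except with probability $T^{-4}$.

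\emph{Step 5: The map and its key.}
Let $\kappa:=1/(4D\Lambda^{3/5})$, and let $\C$ be $\kappa\G^{-1}$ with entries rounded down to $\sigma\mathbb{Z}$. Then $\|\G\C/\kappa-\mathbf{I}\|\leq1/2$. For $\uu\in\B$, \eqref{sand} gives $\psi(\C\uu)\leq3/4$, so $\Psi(\B)\subseteq\K$. For $\z\in\K$, \eqref{outer} gives
\[
\|\C^{-1}(\z-\m)\|\leq\frac2\kappa\cdot\frac{17\sqrt{D}}{\mu}=136D^{3/2}\Lambda^{0.62}\leq\Lambda^{2/3}.
\]
This proves (a). The key consists of $\m,\mathbf{o},\mathbf{a},\mathbf{b}$ and the $D$ addresses. Step 1 and Lemma \ref{l:det} give (b). The construction holds a constant number of short vectors and counters, besides the workspaces of Lemmas \ref{l:opt} and \ref{l:det}, and its query bound follows from the loop counts above.
\end{IEEEproof}

\begin{lemma}[one run]\label{l:run}
There is $P=\Lambda^{\OO(1)}\log^2T$ with the following properties.

(a) Suppose a run has made $k\geq1$ plays and has reached stage $j$. Then $\epsilon_j\geq1/\sqrt{k}$. If its tests so far have lengths $\ell_q$ and levels $i_q$, then
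\[
\textstyle\sum_q\big(\sqrt{\ell_q}+\ell_q\epsilon_{i_q}\big)\leq P\sqrt{k}.
\]
Unless it raises an alarm, a run announces $c_j$ within $P/\epsilon_j^2$ plays.

(b) A run uses $\OO(d\log T)$ bits, apart from the running sums of its current test.

(c) With probability at least $1-1/(2T)$, the conclusions of Lemma \ref{l:test} hold, and every run has the following property. Let $h$ be the penalized loss in its first slot. Suppose it has reached stage $j$, and the interval $I$ from its first to its latest play has $\Delta(I)\leq\epsilon_j/P$. Then no alarm has been raised in stages $0,\ldots,j$, and every announced $c_i$ with $i\leq j+1$ satisfies $\epsilon_i\leq c_i-h^*\leq2\epsilon_i$.
\end{lemma}
\begin{IEEEproof}
Parts (a) and (b) rely only on the hard limits, so they hold under any drift.

(a) At its top level, stage $j$ makes at most $A=\Lambda^{\OO(1)}\log T$ evaluations of $\Phi_j$, and at most $A$ tests of level $j$. This includes the $D+1$ evaluations that give $\nabla Y_j$. By Lemma \ref{l:key}(b), one evaluation of $\Phi_{i+1}$ needs at most $W$ evaluations of $\Phi_i$ and $W$ tests of level $i$. So stage $j$ has at most $AW^{j-i}$ tests of level $i$.

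Such a test has length at most $k_i=k_0L^{2i}$, and contributes at most $2k_0L^i$ to the sum. Since $L\geq2W$, stages $0,\ldots,j$ contribute at most
\[
\sum_{j'\leq j}\sum_{i\leq j'}2Ak_0W^{j'-i}L^i\leq8Ak_0L^j.
\]
Set $P:=8Ak_0$. In the same way, stages $0,\ldots,j-1$ take at most $PL^{2j}$ plays. For $j\geq1$, line 3 of stage $j-1$ received the answer ``yes,'' which took $k_{j-1}\geq L^{2j}$ plays. Hence $L^j\leq\sqrt{k}$, which also holds for $j=0$.

(b) By (a), the number $J$ of stages satisfies $J\log\Lambda=\OO(\log T)$. Each stage stores $\OO(D\log\Lambda)$ bits, and the routines of the current stage use $\OO(D\log T)$ bits. It remains to bound the recursion stack.

Let $M_j(b)$ be the stack size needed to evaluate $\Phi_j$ at a point with $b$ bits per entry, and take $b_0=\OO(\log\Lambda)$ large enough. To evaluate $\Phi_{j+1}(\z)$, first form $Z_j(\Psi_j(\z))$ exactly, with at most $b+b_0$ bits per entry. Meanwhile we hold $\z$, the partial sums, and the workspace of Lemma \ref{l:key}(b), and we call $\Phi_j$ only at points with $b_0$ bits per entry. Then we free this space and evaluate $\Phi_j$ at the result. Thus
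\[
M_{j+1}(b)\leq\max\{2Db+3Db_0+M_j(b_0),~M_j(b+b_0)\}.
\]
Induction gives $M_j(b)\leq2Db+5(j+1)Db_0$. Arithmetic scratch, the action under test, and its cap (rebuilt from the stored differences) are never held across a recursive call. They add $\OO(D\log T)$ bits once.

(c) Assume the event of Lemma \ref{l:test}, and note that $\epsilon_j/P\leq\tau_j\leq\tau_i$ for $i\leq j$. We first show that ${\rm Oracle}(\Phi,c,i)$ is a weak oracle for $\Phi^{-1}(\E(c))$, provided that $\Phi$ is evaluated correctly, this set is a $\Lambda$-body, and $c-h^*\geq\epsilon_{i+1}$.

Measure lengths in the chart $\Phi$, and let $\x^*$ minimize $h$. Both $(\x^*,h^*)$ and $(\x^*,c)$ lie in $\E(c)$, so a vertical displacement of $c-h^*$ has length at most $2\Lambda$. Put $\rho:=2\tau_i/(c-h^*)\leq2L\Lambda^{-30}$. An error at $(\x,y)$ requires $\x\in\X$, $y\leq c$ and $|h(\x)-y|\leq2\tau_i$. Then $(\x,y)$ is within $2\rho\Lambda$ of $\mathbf{q}:=(\x,h(\x))$. If $(\x,y)\in\E(c)$, then $\mathbf{q}$ is a boundary point. If not, consider
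\[
\mathbf{q}':=(1-\rho)\mathbf{q}+\rho(\x^*,h^*).
\]
This point lies in the epigraph at height at most $h^*+(1-\rho^2)(c-h^*)$, so it is in $\E(c)$. Moreover $\mathbf{q}-\mathbf{q}'=\frac{\rho}{1-\rho}(\mathbf{q}'-(\x^*,h^*))$ has length at most $4\rho\Lambda$. In both cases the query is within $6\rho\Lambda\leq\zeta$ of the boundary.

We now prove by induction that \eqref{inv} holds at each stage $i$, and that $\Phi_i$ is evaluated correctly. The case $i=0$ follows from $\B\times[1,2]\subseteq\E(2)\subseteq R\B\times[0,2]$ and \eqref{Lam}.

Given the claim at stage $i\leq j$, line 3 answers ``yes'' because $\B\subseteq\K_i$. The range of $Y_i$ on $\K_i$ is $[h^*,c_i]$, so $\|\nabla Y_i\|\leq\epsilon_i$. Lemma \ref{l:opt} gives $h^*\leq Y_i(\z_i)\leq h^*+\epsilon_i/\Lambda$. Hence $\epsilon_{i+1}\leq c_{i+1}-h^*\leq2\epsilon_{i+1}$, and the clipping has no effect.

For $\uu\in\B$, convexity gives $Z_i(\uu)\in\K_i$, and
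\[
Y_i(Z_i(\uu))\leq Y_i(\z_i)+\epsilon_i/L\leq c_{i+1}.
\]
So $(\Phi_i\circ Z_i)^{-1}(\E(c_{i+1}))$ contains $\B$. It lies in $4L\Lambda^{2/3}\B\subseteq\Lambda\B$, since $c_{i+1}\leq c_i$. Lemma \ref{l:key} now yields \eqref{inv} at stage $i+1$, and exact regeneration of $\Psi_i$ from tests of level $i$.

Finally, consider one call of Lemma \ref{l:opt} or \ref{l:key} on a $\Lambda$-body. The probability that all its answers are valid and yet it fails is at most $T^{-4}$, as one sees by replacing invalid answers with correct ones. Each stage begins with a play, so there are at most $2T$ such calls. A union bound completes the proof.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{t1}}\label{a:t1}
One run is active at a time, and its test keeps $N+1$ sums. Lemma \ref{l:run}(b) gives the memory bound.

Work on the event of Lemma \ref{l:run}(c). Consider a block $I$, put $\omega:=\Delta(I)$, and take a run of $k$ plays in $I$. Let $i_0$ be the least index with $\epsilon_{i_0}<P\omega$, or $\infty$ if $\omega=0$. Caps with $i\leq i_0$ satisfy $c_i\leq h^*+2\epsilon_i$, and later caps are at most $c_{i_0}$. So in any slot $t$, the threshold of a test of level $i$ obeys
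\[
y\leq c_i\leq h_t^*+2\epsilon_i+(2P+1)\omega.
\]
Lemmas \ref{l:test}(b) and \ref{l:run}(a) then bound the sum of $h_t(\x_t)-h_t^*$ over the run by
\[
3\beta P\sqrt{k}+(2P+2)\omega k.
\]
If the run ends with an alarm in stage $j$, then $\omega>\epsilon_j/P\geq1/(P\sqrt{k})$, so that $\sqrt{k}\leq P\omega k$. All runs of the block except the last end in this way. Therefore
\[
\sum_{t\in I}\big(h_t(\x_t)-h_t^*\big)\leq3\beta P\sqrt{|I|}+7\beta P^2|I|\Delta(I).
\]
With block length $\ell$ there are at most $2T/\ell$ blocks, and the total is at most $6\beta PT/\sqrt{\ell}+7\beta P^2\ell\bar\Delta$. Substituting the chosen $\ell$ and applying Lemma \ref{l:pen} proves the theorem.

\subsection{Proof of Theorem \ref{t2}}\label{a:t2}
At most $H+1$ runs are active, and each test keeps at most $H$ sums for each $n$. This gives the memory bound. Work again on the event of Lemma \ref{l:run}(c). For the analysis, draw in advance an independent family of coins for each possible first slot $s$ of an epoch.

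\textbf{Number of epochs and pieces:}
Let an epoch $J=[s,e]$ satisfy $\Delta(J)\leq1/(P\sqrt{|J|})$. Every stage reached in it has $\epsilon_j\geq1/\sqrt{|J|}$. By Lemma \ref{l:run}(c), no alarm occurs and every interval $[c_j-3\epsilon_j,c_j]$ contains $h_s^*$. So every epoch but the last has $\Delta(J)>1/(P\sqrt{|J|})$.

Separately, cut $[1,T]$ greedily into maximal intervals with
\begin{equation}\label{calm}
\Delta(I)\leq1/(P\sqrt{|I|}).
\end{equation}
This partition is deterministic. Each of its intervals but the last, extended by one slot, has variation above $1/(2P\sqrt{|I|})$.

Either partition thus gives $q$ disjoint intervals of lengths $\ell_i$, charged to disjoint portions $\delta_i>1/(2P\sqrt{\ell_i})$ of the variation. Then $q\leq S-1$, and H\"older's inequality gives
\[
q\leq\textstyle\sum_i(2P\delta_i)^{2/3}\ell_i^{1/3}\leq(2P\Delta)^{2/3}T^{1/3}.
\]
Each partition therefore has at most
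\[
q^*:=\min\{S,\,1+(2P\Delta)^{2/3}T^{1/3}\}
\]
members. Their common refinement has at most $2q^*$ \emph{pieces}, and each piece satisfies \eqref{calm}.

Fix an epoch $J=[s,e]$. Let $v$ be the least cap announced in it before the play of slot $e$. The maintained intersection was nonempty until then, so
\begin{equation}\label{vv}
c_i-3\epsilon_i\leq v\leq c_i
\end{equation}
for all those caps. Also, $v$ is a multiple of $2^{-H}$ in $[-1,2]$, and so takes one of at most $13T$ values. We bound the sums of $h_t(\x_t)-v$ and $v-h_t^*$ in turn.

\textbf{Loss above $v$:}
For fixed $s,e$ and lane $i$, the success probabilities of the coins sum to at most
\[
\textstyle\lambda:=1+4\sqrt{|J|/2^i}.
\]
The number $X$ of successes has $\mathbb{E}[\exp X]\leq\exp(2\lambda)$. So $X\leq2\lambda+6\ln T$ for all $s,e,i$, except with probability $T^{-3}$. A probe in lane $i$ makes at most $\min\{2^i,|J|\}$ plays. Hence the numbers $k$ of plays of the runs in $J$ satisfy $\sum\sqrt{k}=\OO(H^2\sqrt{|J|})$.

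By \eqref{vv}, a test of level $i$ has threshold at most $v+3\epsilon_i$. Apply Lemma \ref{l:test}(c) to the plays of each test within each piece $I$. At most $2(H+1)$ tests meet $I$ without being contained in it. The drift terms in $I$ total at most $\sqrt{|I|}$, by \eqref{calm}. With Lemma \ref{l:run}(a), we obtain
\begin{equation}\label{above}
\sum_{t\in J}(h_t(\x_t)-v)\leq\OO(\beta PH^2)\sum_{I\subseteq J}\sqrt{|I|}.
\end{equation}

\textbf{Optimum below $v$:}
For a piece $I\subseteq J$, let $\rho_I:=v-\min_{t\in I}h_t^*\leq2$. Call $I$ \emph{large} if $\rho_I>0$ and $|I|\rho_I^2\geq128HPL^2$. Any other piece has $|I|\rho_I\leq12L\sqrt{HP|I|}$.

For a large piece, take the least $j$ with $\epsilon_j\leq\rho_I/4$, and the least $i$ with $2^i\geq16PL^2/\rho_I^2$. Then
\[
P/\epsilon_j^2\leq2^i\leq32PL^2/\rho_I^2\leq|I|/(4H).
\]
So $I$ without its last slot contains at least $|I|/(2H2^i)$ whole frames of lane $i$. Suppose that a probe started in one of them. By \eqref{calm} and Lemma \ref{l:run}, it would announce before slot $e$ a cap
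\[
c_j\leq(v-\rho_I)+\Delta(I)+2\epsilon_j<v
\]
contradicting \eqref{vv}. Hence the coins of all these frames failed. Each had success probability at least $\sqrt{2^i/|J|}$, so their probabilities sum to at least
\[
\frac{|I|}{2H\sqrt{2^i|J|}}\geq\frac{|I|\rho_I}{12HL\sqrt{P|J|}}.
\]

For fixed $(s,e,v)$, the set of coins selected over all large pieces is deterministic, by (as1). If their probabilities sum to more than $7\ln T$, they all fail with probability at most $T^{-7}$. There are at most $13T^3$ triples. So, except with probability $13T^{-4}$, in every epoch the sum of $|I|\rho_I$ over large pieces is $\OO(H^2L\sqrt{P|J|})$. Thus
\begin{equation}\label{below}
\sum_{t\in J}(v-h_t^*)\leq\OO(H^2L\sqrt{P})\sum_{I\subseteq J}\sqrt{|I|}.
\end{equation}

Add \eqref{above} and \eqref{below} over all epochs. The pieces satisfy $\sum_I\sqrt{|I|}\leq\sqrt{2q^*T}$, and the failure probabilities total less than $1/T$. The definition of $q^*$ and Lemma \ref{l:pen} complete the proof.

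\end{document}
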